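# Semi-supervised DRO without a Model: Exact Rates and the Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the generalization error of the semi-supervised distributionally robust optimization (SSL-DRO) method of Blanchet and Kang when it is run with no model. The predicted probability at each unlabeled point is then a free variable, and the optimal transport adversary is the only source of regularization. Suppose that the predictors lie on an unknown $m$-dimensional manifold and that the class probability is $s$-Hölder, $0<s\le1$. For logistic loss and quadratic cost, the error with $n$ labels and the best uncertainty size is $n^{-s/(m+s\max\{2,m/2\})}$, up to logarithmic factors. The method is minimax optimal in the supremum norm for $m\le3$, and optimal up to logarithms for $m=4$. For $m\ge5$ it is polynomially suboptimal, however the uncertainty size is chosen. The proof shows that the adversary performs Laplacian smoothing on the manifold without a graph. We also show that the log-sum-exp approximation used for training removes the obstruction in high dimension.

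## 1 Introduction

We study whether distributional robustness, by itself, makes a learning procedure generalize.

Blanchet and Kang [5] proposed to train against an adversary who may transport labeled observations onto unlabeled ones. They argued that this adapts to the manifold on which the predictors lie, and that it does the work of graph-based regularization without building a graph. They supported this with experiments and with a limit theorem for the uncertainty size in linear regression, but gave no bound on the prediction error.

In a fixed parametric model the claim is hard to test, because empirical risk minimization already generalizes. We therefore remove the model. Since the adversary of [5] is confined to a finite set, what remains is still a finite convex program.

The data are labeled pairs $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$, $i\le n$, with empirical measure $P_n$, and unlabeled points $S=\{X_{n+1},\dots,X_N\}$. Let $\mathcal X_N$ consist of the labeled pairs together with $S\times\{0,1\}$. Moving unit mass from $(x,y)$ to $(x',y')$ costs $|x-x'|^2$ if $y=y'$, and is forbidden otherwise. Write $D_c$ for the resulting optimal transport cost. With the logistic losses $l_1(p)=-\log p$ and $l_0(p)=-\log(1-p)$, *model-free SSL-DRO* is the problem

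$$
\min_{p}\ \max_{\tilde P\in\mathcal P(\mathcal X_N):\,D_c(\tilde P,P_n)\le\delta}E_{\tilde P}\big[l_Y(p(X))\big],\tag{1}
$$

where $p$ ranges over **all** functions from the data points to $[0,1]$.

The target is $\eta(x)=P(Y=1\mid X=x)$. Suppose that $X$ lies on an $m$-dimensional manifold and that $\eta$ is $s$-Hölder. We prove that the best error attainable by (1) is $n^{-\rho}$ up to logarithms, where

$$
\rho=\frac{s}{m+s\max\{2,m/2\}}=\begin{cases}\dfrac{s}{2s+m},&m\le4,\\[2mm]\dfrac{2s}{m(2+s)},&m\ge4.\end{cases}
$$

The minimax exponent is $s/(2s+m)$ in every dimension [19]. Theorem 1 gives the upper bound, uniformly over the unlabeled points and for every solution. Theorem 2 gives the matching lower bound for the average error, simultaneously for all uncertainty sizes. Theorem 3, a short complement, shows that the smoothed objective of [5] attains the minimax exponent in all dimensions.

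Three remarks delimit these results. First, we tune the Lagrange multiplier of the constraint in (1), which amounts to a data-dependent $\delta$. Second, we do not claim that unlabeled data improve the minimax exponent. On these classes they cannot, and supervised local smoothers also adapt to $m$ [4]. Third, we have not tried to reduce the powers of $\log n$ that appear for $m\ge4$.

## 2 Alternative Procedures and Earlier Guarantees

Guarantees for Wasserstein DRO are mostly of two kinds. One kind makes the uncertainty set large enough to contain the true distribution [17], and so inherits the slow convergence of empirical measures. The other controls the complexity of a hypothesis class [3, 8, 15]. The nonparametric rates of Liu, Jiao, Wang and Huang [16] are of the second kind, and rely on norm-constrained networks of suitable size. Other uses of unlabeled data in DRO appear in [7, 18]. Robust problems over all measurable decision rules have known convex reformulations [10, 11]. We know of no earlier result that gives the rate at which such a procedure estimates $\eta$.

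For smooth losses, DRO is close to a gradient penalty [9]. This does not explain our results. Over all functions, an integrated squared-gradient penalty is inconsistent as soon as $m\ge2$, because narrow spikes interpolate the data at negligible cost (see [14]).

The closest statistical result concerns a different estimator. Green, Balakrishnan and Tibshirani [14] show that Laplacian smoothing on a neighborhood graph is minimax optimal over first-order Sobolev balls for $m\le3$, and nearly so for $m=4$. For $m\ge5$ they bound its squared error by $(\log n/n)^{4/(3m)}$, and leave the lower bound open. Their exponents agree with ours at $s=1$. This supports the comparison with graph-based methods made in [5].

Our proof draws on the linearization of optimal transport around a Poisson equation [2, 12]. González-Sanz, Mordant and Sheng [13] use test functions and a second-order transport remainder to obtain sharp rates for empirical transport potentials, also with a threshold at dimension four. Our Step 5 has the same structure. Their argument integrates by parts against an absolutely continuous marginal, whereas every measure in (1) is discrete. The main new ingredient here, Step 3, is a substitute for that integration by parts. It compares optimal values under small deformations of the data, a device familiar from the study of disordered systems [1].

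## 3 Model-free Learning Based on DRO

We first pass to the dual of (1), and then describe the worst-case distribution. We assume that the data points are distinct and that both labels occur.

### 3.1 The dual problem

A labeled location occurs in $\mathcal X_N$ only with its own label, so it is optimal to set $p(X_i)=Y_i$ for $i\le n$. For $p:S\to(0,1)$ and $\lambda\ge0$, define

$$
g^p_y(x)=\max_{z\in S}\big\{l_y(p(z))-\lambda|z-x|^2\big\},\qquad J_\lambda(p)=\frac1n\sum_{i=1}^n\big(g^p_{Y_i}(X_i)\big)^+ .\tag{2}
$$

The positive part accounts for the option of leaving an observation where it is. By linear programming duality, as in [5], problem (1) with $\delta>0$ is equivalent to minimizing $\lambda\delta+J_\lambda(p)$ over $(\lambda,p)$.

Call a minimizer $\hat p$ of $J_\lambda$ a *$\lambda$-solution*. One exists, since $J_\lambda$ is convex and tends to infinity at the boundary of $(0,1)^S$. Every solution of (1) with $\delta>0$ restricts to a $\lambda$-solution for some $\lambda\ge0$.

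### 3.2 The worst-case distribution

The condition $0\in\partial J_\lambda(\hat p)$ provides weights $\pi_i(z)\ge0$, supported on the maximizers in $g^{\hat p}_{Y_i}(X_i)$. Each $\pi_i$ has total mass at most one. The mass is one if $g^{\hat p}_{Y_i}(X_i)>0$, and zero if this quantity is negative. Since $l_y'(p)=(p-y)/(p(1-p))$, the weights satisfy

$$
\sum_{i=1}^n\pi_i(z)\,\big(Y_i-\hat p(z)\big)=0\qquad\text{for every }z\in S.\tag{3}
$$

Thus $\hat p(z)$ is the frequency of label 1 in the mass that the adversary brings to $z$, whenever there is any. We call $z$ a *destination* of $X_i$ if $\pi_i(z)>0$.

These weights form a saddle point with $\hat p$. Hence each $\lambda$-solution solves (1) with $\delta=n^{-1}\sum_{i,z}\pi_i(z)|z-X_i|^2$.

## 4 Error of the Model-free SSL-DRO Formulation

We assume that $X$ has a positive $s$-Hölder density on a compact smooth $m$-dimensional manifold $M$. We also assume that $\eta$ is $s$-Hölder and bounded away from 0 and 1, and that $N\ge2n$. These are Assumptions A–C of Section A.1. Write $L=\log n$, and let $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the maximum and the average of the absolute value over $S$.

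**Theorem 1.** *Under Assumptions A–C, for $n$ large, the following holds with probability at least $1-1/n$. For every $\lambda$ with*

$$
L^{24/s}\le\lambda\le n^{2/m}L^{-38}\tag{4}
$$

*and every $\lambda$-solution $\hat p$,*

$$
\|\hat p-\eta\|_\infty\le C\left(\lambda^{-s/2}+\sqrt{\frac{\lambda^{m/2}L}{n}}+\lambda\,n^{-2/m}L^{34}\right).\tag{5}
$$

*In particular:*

- *When $m\le3$, the choice $\lambda=(n/L)^{2/(2s+m)}$ gives $\|\hat p-\eta\|_\infty\le C(L/n)^{s/(2s+m)}$.*
- *When $m\ge4$, the choice $\lambda=n^{4/(m(2+s))}$ gives $\|\hat p-\eta\|_\infty\le Cn^{-\rho}L^{34}$.*

The rate for $m\le3$ is the minimax rate in the supremum norm, including its logarithm [19]. Predicting at a new point from its nearest unlabeled neighbor extends (5) to all of $M$. The excess logistic risk is then at most a constant times the square of (5).

Here is the intuition. A point with label $y$ is displaced by about $\nabla g_y/(2\lambda)$, and $\Theta=g_0-g_1$ is close to the logit of $\hat p$. Substituting into (3) and integrating by parts suggests

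$$
\Theta-\frac1{2\lambda}\Delta_M\Theta\approx\log\frac{\eta}{1-\eta}+\text{noise}.
$$

This is Laplacian smoothing at bandwidth $\lambda^{-1/2}$, and it accounts for the first two terms of (5).

The third term also comes from (3). Opposite labels must be brought together over distances of order $n^{-1/m}$. The adversary pays for such moves only if $\hat p$ oscillates by about $\lambda n^{-2/m}$ at that scale.

The integration by parts is the difficult step. The field $\nabla g_y$ oscillates at the scale of the sample spacing, and it is evaluated at the same points to which it was fitted. We perturb the sample in two ways that have the same law. The first slides all points along a vector field, and changes the optimal value through the empirical average of $\nabla g_y$. The second resamples a few points, and changes it through the population average. Concentration of the optimal value then forces the two averages to agree.

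## 5 Discussion on the Size of the Uncertainty Set and on Smoothing

For $m\ge5$, the first and third terms of (5) cannot both be of minimax order. This is a property of the estimator, and no rule for choosing the uncertainty size avoids it.

**Theorem 2.** *Let $m\ge4$ and $2n\le N\le\gamma n$ for a constant $\gamma$. For any manifold and density as in Assumption A, there is a function $\eta$ satisfying Assumption B, not depending on $n$, such that for $n$ large, with probability at least $1-1/n$:*

- *For every $\lambda\in[0,n^{2/m}]$, every $\lambda$-solution satisfies $\|\hat p-\eta\|_1\ge n^{-\rho}L^{-C}$.*
- *For every $\lambda>n^{2/m}$, any $\lambda$-solution can be reset to arbitrary values in $[0.4,0.6]$ on a fixed positive fraction of $S$ and remain a $\lambda$-solution. In particular, some $\lambda$-solution has $\|\hat p-\eta\|_1\ge c$.*

To run stochastic gradient descent, Blanchet and Kang replace the maximum over $\mathcal X_N$ by a log-sum-exp at temperature $\epsilon=O(1/\log N)$. Objectives of this form were later studied under the name Sinkhorn DRO [20]. In our setting the smoothed objective is

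$$
J_{\lambda,\epsilon}(p)=\frac\epsilon n\sum_{i=1}^n\log\Bigg(\sum_{z\in S}e^{\{l_{Y_i}(p(z))-\lambda|z-X_i|^2\}/\epsilon}+\sum_{j\le n:\,Y_j=Y_i}e^{-\lambda|X_j-X_i|^2/\epsilon}\Bigg).
$$

Smoothing mixes the labels even when $p$ is constant, so the third term of (5) disappears.

**Theorem 3.** *Under Assumptions A–C, fix $\lambda>0$ and $\epsilon\in(0,1]$, and put $r=\sqrt{\epsilon/\lambda}$. With $b$ as in Assumption B, let*

$$
\beta_n=\frac{r^s}{\epsilon}+\sqrt{\frac{L}{nr^m}}+\frac nNe^{-b/\epsilon}.
$$

*If $n$ is large and $\beta_n\le c$, then with probability at least $1-1/n$ every minimizer of $J_{\lambda,\epsilon}$ satisfies $\|\hat p-\eta\|_\infty\le C\beta_n$. In particular, $\epsilon=b/L$ and $r=n^{-1/(2s+m)}$ give error $O(Ln^{-s/(2s+m)})$ for every $m$.*

## 6 Conclusions

An optimal transport adversary supported on the unlabeled data is enough to learn a Hölder class probability at a rate governed by the intrinsic dimension. No hypothesis class, graph or roughness penalty is needed. The exponent is minimax optimal exactly when the dimension is at most four. Above that dimension, the smoothing introduced in [5] for computational reasons also improves the statistical rate. We have not treated other transport costs or smoothness $s>1$.

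## A Supplementary Material: Technical Details for Theorem 1

### A.1 Assumptions and conventions

Fix $s\in(0,1]$, $b\in(0,1/2)$ and $H>0$. Hölder continuity refers to the Euclidean distance.

**A)** $M\subset\mathbb R^d$ is a compact smooth submanifold without boundary, of dimension $m\ge1$. The law $\mu$ of $X$ has a density $f\ge b$ with respect to volume on $M$, and $f$ is $s$-Hölder with constant $H$.

**B)** The function $\eta$ is $s$-Hölder with constant $H$, and $b\le\eta\le1-b$.

**C)** The labeled pairs are i.i.d. with law $P$. The $N-n\ge n$ unlabeled points are i.i.d. with law $\mu$, independently of the labeled pairs.

Constants $C,c$ depend on $M,s,b,H$, and in Theorem 2 also on $\gamma$. Throughout, $n$ is large. "With high probability" (w.h.p.) means with failure probability below any prescribed power of $1/n$, with constants depending on that power. We may therefore intersect polynomially many such events.

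Put $f_1=f\eta$, $f_0=f(1-\eta)$, $\theta=\log(\eta/(1-\eta))$, and

$$
h=\lambda^{-1/2},\qquad w=(L^{12}/n)^{1/m},\qquad a=\lambda w^2,\qquad\sigma_r=\sqrt{L/(nr^m)}.
$$

Note that $\sigma_w=L^{-11/2}$. We write $P\phi$ and $P_n\phi$ for expectations, and $B(x,r)$ for a Euclidean ball intersected with $M$.

*Concentration.* We use two standard inequalities [6]. McDiarmid's inequality says that a function of $k$ independent variables, each of which can change it by at most $B$, is within $CB\sqrt{kL}$ of its mean w.h.p. Bernstein's inequality says that a fixed $\phi(x,y)$, vanishing for $x$ outside a ball of radius $r\ge w$, satisfies w.h.p.

$$
|(P_n-P)\phi|\le C\sup|\phi|\;r^m\sigma_r.\tag{6}
$$

*Cells.* Partition $M$ into the Voronoi cells of a maximal $w/2$-separated set. Each cell has diameter at most $w$ and volume of order $w^m$. By (6), w.h.p. the empirical frequency of each cell–label pair is within a factor $1\pm L^{-5}$ of its probability. The same holds for the frequency of each cell in $S$. We work on this event from now on.

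Suppose that $\phi$, *possibly data-dependent*, vanishes outside a ball of radius $r\ge w$, is bounded by $B$, and oscillates by at most $CL^{-5}B$ on each cell for each label. Summing over cells gives

$$
|(P_n-P)\phi|\le CL^{-5}Br^m.\tag{7}
$$

*Charts.* Given a base point $x_0$, let $\bar x$ be the orthogonal projection of $x-x_0$ onto the tangent space at $x_0$. This identifies a neighborhood of $x_0$ in $M$ with an open subset of $\mathbb R^m$. Put $B_r=\{|\bar x|<r\}$ and $\eta_0=\eta(x_0)$. On $B_r$ the volume element is $(1+O(r^2))\,d\bar x$, and the normal component of a chord is $O(r)$ times its length.

### A.2 Theorem 1 revisited

Under (4) we have $h^s\le L^{-12}$ and $a\le L^{-14}$. Since $L^{10}a\le\lambda n^{-2/m}L^{34}$, it suffices to prove

$$
A:=\|\hat p-\eta\|_\infty\le C\,(h^s+\sigma_h+L^{10}a).\tag{8}
$$

The two special cases in Theorem 1 follow by substitution. For $m\le3$, the last term is then polynomially smaller than the others.

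We write $g_y=g^{\hat p}_y$. Let $\Pi$ be the measure giving mass $\pi_i(z)/n$ to the point $(X,Y,Z)=(X_i,Y_i,z)$, and put $v=Z-X$.

### A.3 Proof of Theorem 1

**Step 1: preliminary bounds.** First let $\lambda>0$ be arbitrary. By (3), label $y$ makes up the fraction $e^{-l_y(\hat p(z))}$ of the weight $\sum_i\pi_i(z)$. The total weight is at most $n$, so the label-$y$ weight on $\{l_y(\hat p)>L\}$ is less than one. Hence $g_{Y_i}(X_i)\le L$ for every $i$.

Every cell contains both labels and a point of $S$. Therefore $l_y(\hat p)\le L+a$ on $S$, and $g_y\ge-a$ on $M$. It follows that every destination $z$ of $X_i$ satisfies

$$
|z-X_i|^2\le L/\lambda+2w^2.\tag{9}
$$

Now assume (4). We claim that

$$
A\le L^{-4}.\tag{10}
$$

Suppose that $\hat p(z_0)>\eta(z_0)+L^{-4}$; the other sign is symmetric. For $0\le j\le L^6$, let

$$
S_j=\big\{z\in S:\ \hat p(z)\ge\hat p(z_0)-2ja,\ \ |z-z_0|\le2jh\sqrt L\big\},
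$$

and let $O_j$ be the union of the cells meeting $S_j$. Then $\hat p\ge\eta(z_0)+L^{-4}/2$ on $S_j$, and $|\eta-\eta(z_0)|\le CL^{-5}$ on $O_j$.

A label-0 point $X_i\in O_j$ shares a cell with some $z\in S_j$. So $g_0(X_i)\ge l_0(\hat p(z))-a>0$, and $\pi_i$ has mass one. Each of its destinations $z'$ has $1-\hat p(z')\le e^a(1-\hat p(z))$. With (9), this puts $z'$ in $S_{j+1}$.

If a label-1 point has a destination $z'\in S_{j+1}$, then any $z\in S$ in the cell of that point has $\hat p(z)\ge e^{-a}\hat p(z')$. So $z\in S_{j+2}$, and the point lies in $O_{j+2}$.

Sum (3) over $S_{j+1}$. Since the logit has derivative at least 4, we get

$$
P_n(X\in O_{j+2},\,Y=1)\ge e^{\theta(z_0)+2L^{-4}}\,P_n(X\in O_j,\,Y=0).
$$

The cell frequencies then give $\mu(O_{j+2})\ge(1+L^{-4})\mu(O_j)$. Starting from $\mu(O_0)\ge1/n$ and iterating about $L^6/2$ times produces a probability greater than one. This proves (10).

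**Step 2: levels.** Call a dyadic number $\alpha$ a *level* for $\lambda$ if

$$
\max\{h^s,L^{10}a\}\le\alpha\le2L^{-4}.
$$

Put $\mathcal F_\alpha=\{p:\|p-\eta\|_\infty\le\alpha\}$ and $D=h\sqrt\alpha$. Then $\lambda D^2=\alpha$ and $w\le L^{-5}D$.

Fix a constant $T\ge1$. We will use radii up to $8Th$. Constants may depend on $T$ unless stated otherwise.

For every $p\in\mathcal F_\alpha$, every $x\in M$, every maximizer $z$ in $g^p_y(x)$, and every $x'\in M$ with $|x-x'|=O(h)$,

$$
|z-x|\le CD,\qquad|g^p_y(x)-l_y(\eta(x))|\le C\alpha,\qquad|g^p_y(x)-g^p_y(x')|\le C\min\{\alpha,\lambda D|x-x'|\}.\tag{11}
$$

To see this, compare $z$ with a point of $S$ in the cell of $x$. Boundedness of the losses first gives $|z-x|\le Ch$. Hölder continuity then gives

$$
l_y(\eta(x))-C\alpha\le g^p_y(x)\le l_y(\eta(x))+C\alpha-\lambda|z-x|^2 .
$$

This proves the first two bounds, and the third when $|x-x'|\ge D$. For $|x-x'|<D$, use the maximizer at each point as a competitor at the other.

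In particular $g^p_y>0$, and $g^p_y$ oscillates by at most $CL^{-5}\alpha$ on each cell. In Steps 3–5 we assume that $\hat p\in\mathcal F_\alpha$ for a level $\alpha$. Then $\Pi$ has $(X,Y)$-marginal $P_n$, and on its support

$$
l_Y(\hat p(Z))=g_Y(X)+\lambda|v|^2.\tag{12}
$$

**Step 3: integration by parts on the sample.** Fix $x_0,y,\alpha,r$ and a vector field $\xi\in C_c^2(B_r;\mathbb R^m)$ with $|\nabla^j\xi|\le r^{-j}$ for $j=0,1,2$. Write $\bar v=\bar Z-\bar X$. We claim that w.h.p.

$$
\Big|2\lambda E_\Pi\big[1_{Y=y}\,\xi(\bar X)\cdot\bar v\big]+f_y(x_0)\int g_y\operatorname{div}\xi\,d\bar x\Big|\le Cr^{m-1}\Big(L^{-2}\alpha+\sqrt{\alpha\lambda r^2\sigma_r}\Big).\tag{13}
$$

This holds simultaneously for all $\lambda$ in (4) such that $\alpha$ is a level and $D\le r\le8Th$, and for all $\lambda$-solutions in $\mathcal F_\alpha$.

*Two perturbations with the same law.* Take a dyadic $\kappa\in[L^{-2}\alpha,1/2]$. The map $\Phi(\bar x)=\bar x+\kappa r\xi(\bar x)$ is a diffeomorphism of $B_r$. Let $\nu$ be the law of $X$ given $Y=y$ and $X\in B_r$, and let $\nu'=\Phi_\#\nu$. Since $r^s\le C\alpha$,

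$$
q:=(1-d\nu'/d\nu)^+\le C(\kappa+r^s)\le CL^2\kappa .
$$

Set $q=0$ outside $B_r$. Let $I=\{i\le n:Y_i=y,\ X_i\in B_r\}$. We modify the labeled locations $\mathbf X$ at the indices $i\in I$ in two ways:

- In $\mathbf X'$, replace $X_i$ by $\Phi(X_i)$.
- In $\mathbf X''$, independently with probability $q(X_i)$, replace $X_i$ by a draw from the normalization of $(\nu'-\nu)^+$.

Condition on $S$, the labels, $I$ and $(X_i)_{i\notin I}$. The points indexed by $I$ are then i.i.d. with law $\nu$ in $\mathbf X$, and i.i.d. with law $\nu'$ in both $\mathbf X'$ and $\mathbf X''$.

*Concentration.* Define

$$
V(\mathbf x)=\min_{p\in\mathcal F_\alpha}\frac1n\sum_ig^p_{Y_i}(x_i),\qquad F(\mathbf X)=V(\mathbf X')-E[V(\mathbf X'')\mid\mathbf X].
$$

Under the conditioning, $F$ has mean zero. By (11), changing one $X_i$ within $B_r$ changes $F$ by at most $C\alpha/n$. This bound only requires that $S$ meet every cell. McDiarmid's inequality and $|I|\le Cnr^m$ give, w.h.p.,

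$$
F\le C\alpha\sqrt{L|I|}/n\le C\alpha r^m\sigma_r.\tag{14}
$$

The function $F$ is $C$-Lipschitz in $\lambda$, and $\alpha r^m\sigma_r\ge n^{-2}$. A net of mesh $n^{-2}$ therefore makes (14) uniform in $\lambda$. A union bound makes it uniform in $\kappa$.

*Two one-sided comparisons.* By (3), $\hat p$ minimizes $p\mapsto E_\Pi[l_Y(p(Z))]$. Keeping the adversary's weights $\pi_i$ fixed therefore gives

$$
V(\mathbf X')\ge J_\lambda(\hat p)+\lambda E_\Pi\big[|Z-X|^2-|Z-X'|^2\big].
$$

Keeping the learner's choice $\hat p$ fixed gives

$$
E[V(\mathbf X'')\mid\mathbf X]\le J_\lambda(\hat p)+P_n\big[1_{Y=y}\,q\,(\bar g-g_y)\big],
$$

where $\bar g$ is the average of $g_y$ under the normalization of $(\nu'-\nu)^+$. Hence

$$
\lambda E_\Pi\big[|Z-X|^2-|Z-X'|^2\big]\le P_n\big[1_{Y=y}\,q\,(\bar g-g_y)\big]+C\alpha r^m\sigma_r.\tag{15}
$$

*Expanding both sides.* The left side of (15) equals

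$$
2\lambda\kappa r\,E_\Pi[1_{Y=y}\,\xi\cdot\bar v]+O\big((\lambda r^2\kappa^2+\lambda r^3D\kappa)r^m\big).
$$

The last error comes from the normal components, and $\lambda r^3D\le C\alpha^2$.

On the right side, apply (6) to the restriction of the fixed function $1_{Y=y}\,q$ to each cell. On a cell, $\bar g-g_y$ is a constant of size $O(\alpha)$, up to $O(L^{-5}\alpha)$. Replacing $P_n$ by $P$ therefore costs at most $CL^{-5}\alpha\sup q\cdot r^m\le CL^{-3}\alpha\kappa r^m$. Next,

$$
\begin{aligned}
P\big[1_{Y=y}\,q\,(\bar g-g_y)\big]&=\int_{B_r}(g_y\circ\Phi-g_y)f_y\,d\mathrm{vol}\\
&=f_y(x_0)\int_{B_r}(g_y\circ\Phi-g_y)\,d\bar x+O(\alpha^{3/2}\kappa r^m)\\
&=-\kappa rf_y(x_0)\int g_y\operatorname{div}\xi\,d\bar x+O\big((\alpha^{3/2}\kappa+\alpha\kappa^2)r^m\big).
\end{aligned}
$$

The second line uses $r^s\le C\alpha$ and $|g_y\circ\Phi-g_y|\le C\lambda D\kappa r\le C\kappa\sqrt\alpha$. The third is a change of variables, with $g_y-g_y(x_0)=O(\alpha)$ and $\det\nabla\Phi^{-1}=1-\kappa r\operatorname{div}\xi+O(\kappa^2)$.

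Divide (15) by $\kappa r$, and use $\alpha\le\lambda r^2$ and $\sqrt\alpha\le2L^{-2}$. The expression inside the absolute value in (13) is at most

$$
Cr^{m-1}\big(\lambda r^2\kappa+\alpha\sigma_r/\kappa+L^{-2}\alpha\big).
$$

Choose $\kappa$ of order $\max\{L^{-2}\alpha,(\alpha\sigma_r/(\lambda r^2))^{1/2}\}$, which tends to zero. Repeating the argument with $-\xi$ proves (13).

**Step 4: an energy inequality.** Define

$$
u_y=g_y-l_y(\eta),\qquad G=\eta u_1+(1-\eta)u_0,\qquad\Theta=g_0-g_1,\qquad u=u_0-u_1=\Theta-\theta .
$$

Then $u_1=G-(1-\eta)u$ and $u_0=G+\eta u$. Also $G\ge-a$: use a point of $S$ in the cell of $x$ as a competitor in (2), and recall that $p\mapsto\eta l_1(p)+(1-\eta)l_0(p)$ is minimized at $\eta$. Put

$$
\mathcal E(r)=\sup_{x\in M}r^{-m}\Big(E_\Pi\big[\lambda|v|^21_{X\in B(x,r)}\big]+\int_{B(x,r)}|G|\Big),
$$

$$
U(r)=h^s+\sup_{x\in M}\Big(r^{-m}\int_{B(x,r)}(u_0^2+u_1^2)\Big)^{1/2}.
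$$

By covering, $\mathcal E(r')\le C\mathcal E(r)$ and $U(r')\le CU(r)$ for $r'\ge r$, with $C$ depending only on $M$. By (11), $U\le C\alpha$.

We claim that for a large constant $K_0$, all $r\in[K_0D,8Th]$ and all $x\in M$,

$$
\mathcal E(r)+\frac1{\lambda r^m}\int_{B(x,r)}|\nabla g_y|^2\le C\Big(\frac{U(r)^2}{\lambda r^2}+L^{-4}\alpha\Big).\tag{16}
$$

Take $K_0$ large enough that $|v|\le K_0D/2$. For $x_0\in M$, let $\chi(x)=\min\{1,(2-|x-x_0|/r)^+\}$ and $\tilde g_y=g_y-l_y(\eta_0)$. By (3),

$$
E_\Pi\big[\chi(Z)^2\{l_Y(\hat p(Z))-l_Y(\eta_0)\}\big]\le0.
$$

Insert (12) and use $|\chi(X)^2-\chi(Z)^2|\le2\chi(Z)|v|/r+|v|^2/r^2$. Young's inequality gives

$$
\tfrac12E_\Pi\big[\chi(Z)^2\lambda|v|^2\big]+P_n[\chi^2\tilde g_Y]\le\frac2{\lambda r^2}P_n\big[\tilde g_Y^2\,1_{B(x_0,3r)}\big]+\frac{C\alpha}{\lambda r^2}\,r^m\mathcal E(r).
$$

Near $x_0$ we have $\tilde g_y=u_y+O(h^s)$. The bound on cell oscillations therefore gives

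$$
P_n[\tilde g_Y^21_{B(x_0,3r)}]\le Cr^m(U(r)^2+L^{-10}\alpha^2).
$$

Moreover $\eta\tilde g_1+(1-\eta)\tilde g_0=G+O(\alpha^2)\ge|G|-2a-C\alpha^2$. So (7) gives

$$
P_n[\chi^2\tilde g_Y]\ge b\int_{B(x_0,r)}|G|-CL^{-4}\alpha r^m.
$$

Since $\chi(Z)\ge1/2$ when $X\in B(x_0,r)$, taking the supremum over $x_0$ yields

$$
\mathcal E(r)\le C\Big(\frac{U(r)^2}{\lambda r^2}+L^{-4}\alpha\Big)+CK_0^{-2}\mathcal E(r).
$$

For large $K_0$ the last term is absorbed. This bounds the first term of (16).

For the second term, note that $|\nabla g_y(x)|\le2\lambda|z-x|$ almost everywhere, where $z$ is a maximizer at $x$. Suppose that $|z-x|\ge10w$. Let $x'$ lie at distance $5w$ from $x$ along a minimizing geodesic to $z$. Every label-$y$ point $X_i$ in the cell of $x'$ satisfies

$$
(z-x)\cdot(X_i-x)\ge\tfrac12|z-x|\,|X_i-x|.
$$

If $z'$ is a destination of $X_i$, adding the optimality inequalities for $z$ and $z'$ gives $(z'-z)\cdot(X_i-x)\ge0$. Hence $|z'-x|\ge|z-x|/2$, and so

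$$
|z-x|\le2|z'-X_i|+12w.
$$

These points $X_i$ carry $P_n$-mass at least $cw^m$. In each cell, apply this to an $x$ at which $|\nabla g_y|$ is nearly largest, and sum over cells. Each cell serves as the cell of $x'$ a bounded number of times. We obtain $\int_{B(x,r)}|\nabla g_y|^2\le C\lambda r^m(\mathcal E(r)+a)$, which completes (16).

**Step 5: the Laplace equation.** Fix $x_0,\alpha,r_0$ and a function $\psi\in C^3_c(\mathbb R^m)$. Consider those $\lambda$ in (4) for which $\alpha$ is a level, $K_0D\le r_0\le h$, $\psi$ is supported in $B_{Th}$, and

$$
|\nabla^j\psi(\bar x)|\le C\lambda(r_0+|\bar x|)^{2-m-j},\qquad j=1,2,3.\tag{17}
$$

We claim that w.h.p., for all these $\lambda$ and all $\lambda$-solutions in $\mathcal F_\alpha$,

$$
\Big|\int\psi u\,d\bar x-\frac1{2\lambda}\int\Theta\,\Delta\psi\,d\bar x\Big|\le C\Big(\frac{U(r_0)^2}{\lambda r_0^2}+\sigma_h+\sqrt{\alpha\sigma_h}+\frac\alpha L\Big).\tag{18}
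$$

Call a term *admissible* if it is bounded by the right side of (18). Let $r$ range over the $O(L)$ radii $2^jr_0\le8Th$, $j\ge0$. Take a dyadic partition of unity $(\phi_r)$ on $B_{Th}$, with $|\nabla^j\phi_r|\le Cr^{-j}$. Here $\phi_r$ is supported in $B_r$, and vanishes on $B_{r/4}$ when $r>r_0$.

An error of $O(L^{-2}\alpha)$ per radius is admissible. By (16), so is $\sum_r\mathcal E(r)$.

Integrating (17) inward from the boundary gives $|\psi|\le C(r_0+|\bar x|)^{-m}$. More precisely, $\sup|\phi_r\psi|$ is at most $C\lambda r^{2-m}$ for $m\ge3$, and at most $Cr^{-m}(r/h)^{(m+1)/2}$ for $m\le3$. It follows that

$$
\sum_r\Big(\sup|\phi_r\psi|\,r^m\sigma_r+\sqrt{\alpha\lambda r^2\sigma_r}\Big)\quad\text{is admissible.}\tag{19}
$$

Indeed, $\lambda r^2\sigma_r=(r/h)^{2-m/2}\sigma_h$. For $m\le3$ both sums are geometric, and together they are at most $C(\sigma_h+\sqrt{\alpha\sigma_h})$. For $m\ge4$ we have $\lambda r^2\sigma_r\le\lambda D^2\sigma_D\le\alpha L^{-11/2}$.

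By (3), $E_\Pi[\psi(\bar Z)(Y-\hat p(Z))]=0$. Expand $\psi$ about $\bar X$. Since $|v|\le r_0/2$, the Taylor remainder contributes $O(\sum_r\mathcal E(r))$. In the linear term, replacing $\hat p(Z)$ by $\eta_0$ costs $C\lambda rD\alpha\le C\alpha^{3/2}$ per radius. Thus

$$
E_\Pi\big[\psi(\bar X)(Y-\hat p(Z))\big]+E_\Pi\big[(Y-\eta_0)\nabla\psi(\bar X)\cdot\bar v\big]\quad\text{is admissible.}\tag{20}
$$

*The first term of (20).* By (12), $Y-\hat p(Z)=\zeta_Y(X)+O(\lambda|v|^2)$, where $\zeta_1=1-e^{-g_1}$ and $\zeta_0=e^{-g_0}-1$. The error again contributes $O(\sum_r\mathcal E(r))$.

Split $\zeta_y$ into the constant $y-\eta_0$ and a remainder of size $O(\alpha)$. Apply (6) to $\phi_r\psi\cdot(Y-\eta_0)$, and apply (7) to $\phi_r\psi$ times the remainder. By (19), we may replace $P_n[\psi\zeta_Y]$ by $P[\psi\zeta_Y]$. Finally,

$$
\eta\zeta_1+(1-\eta)\zeta_0=\eta^2u_1-(1-\eta)^2u_0+O(\alpha^2)=(2\eta-1)G-\eta(1-\eta)u+O(\alpha^2).
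$$

The term with $G$ contributes $O(\sum_r\mathcal E(r))$. Freezing the coefficients at $x_0$ costs $O(\alpha^2)$ per radius. Up to admissible errors, the first term of (20) is therefore

$$
-f(x_0)\eta_0(1-\eta_0)\int\psi u\,d\bar x .
$$

*The second term of (20).* Apply (13), for both labels, to each field $\phi_r\nabla\psi$. Its normalizing constant $\max_{j\le2}r^j\sup|\nabla^j(\phi_r\nabla\psi)|$ is deterministic and at most $C\lambda r^{1-m}$. By (19), up to admissible errors the second term equals

$$
-\frac1{2\lambda}\sum_y(y-\eta_0)f_y(x_0)\int g_y\,\Delta\psi\,d\bar x=\frac{f(x_0)\eta_0(1-\eta_0)}{2\lambda}\int\Theta\,\Delta\psi\,d\bar x .
$$

This proves (18).

**Step 6: conclusion.** If $A$ is at most a large constant times $\max\{h^s,L^{10}a\}$, then (8) holds. Otherwise take the dyadic $\alpha\in[A,2A)$. By (10), it is a level.

Let $\tau<1/2$ and $K\ge K_0/\tau$ be constants to be chosen. Put $R=KD$ and $U=U(R)$, and take a dyadic $r_0\in[\tau R,2\tau R)$. For large $n$ we have $R\le h$.

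*A lower bound on $U$.* Since $|l_y'|\ge1$, there are $z\in S$ and $y$ with $l_y(\hat p(z))-l_y(\eta(z))\ge A$. Using $z$ as a competitor in (2) gives $u_y\ge\alpha/2-\alpha/4-Ch^s\ge\alpha/8$ on $B(z,D/2)$. Hence

$$
U\ge cK^{-m/2}\alpha.\tag{21}
$$

*Local averages of $u$.* Let $k$ be a standard mollifier supported in $B_{r_0}$. Put $\lambda'=\lceil\lambda\rceil$, and let $\Gamma$ be the decaying fundamental solution of $1-\Delta/(2\lambda')$ on $\mathbb R^m$. This Bessel kernel satisfies $|\nabla^j\Gamma(\bar x)|\le C\lambda|\bar x|^{2-m-j}$ for $j\ge1$. For $|\bar x|\ge h$, it satisfies $|\Gamma|+h|\nabla\Gamma|\le Ch^{-m}e^{-\sqrt2|\bar x|/h}$.

Let $\psi$ be $\Gamma*k$, cut off smoothly between the radii $T/(2\sqrt{\lambda'})$ and $T/\sqrt{\lambda'}$. Then (17) holds. For large $T$,

$$
\psi-\frac{\Delta\psi}{2\lambda'}=k+\omega,\qquad|\omega|\le C'e^{-T/2}h^{-m}1_{B_{Th}},
$$

where $C'$ denotes constants independent of $T,\tau,K$.

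Let $x_0$ range over the cell centers. There are only polynomially many choices of $(x_0,\alpha,r_0,\lambda')$, so (18) holds w.h.p. for all of them. By (17),

$$
\frac1\lambda\Big|\int\theta\,\Delta\psi\Big|\le C\int_{B_{Th}}\frac{|\bar x|^s}{(r_0+|\bar x|)^m}\,d\bar x\le Ch^s,\qquad\Big|\frac1\lambda-\frac1{\lambda'}\Big|\,\Big|\int u\,\Delta\psi\Big|\le\frac{C\alpha L}\lambda\le\frac\alpha L .
$$

Also $|\int\omega u|\le C'T^me^{-T/2}U$. Since $U(r_0)\le\tau^{-m/2}U$ and $U\le C\alpha$, we have $U(r_0)^2/(\lambda r_0^2)\le C\tau^{-m-2}K^{-2}U$. Writing $\Theta=u+\theta$ in (18), we conclude that at every cell center

$$
\Big|\int ku\Big|\le\big(C'T^me^{-T/2}+C\tau^{-m-2}K^{-2}\big)U+C\Big(h^s+\sigma_h+\sqrt{\alpha\sigma_h}+\frac\alpha L\Big).\tag{22}
$$

*An upper bound on $U$.* Cover any ball $B(x,R)$, with bounded overlap, by chart balls $B_{r_0}$ about cell centers. Apply Poincaré's inequality to $\Theta$ on each of them, and use (16) at radius $R$. This gives

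$$
\Big(R^{-m}\int_{B(x,R)}u^2\Big)^{1/2}\le C'\max_{x_0}\Big|\int ku\Big|+Ch^s+C\tau U+CKL^{-2}\alpha .
$$

Since $|G|\le C\alpha$, (16) also gives

$$
\Big(R^{-m}\int_{B(x,R)}G^2\Big)^{1/2}\le C\sqrt{\alpha\,\mathcal E(R)}\le CU/K+CL^{-2}\alpha .
$$

Combine these with (22) and $|u_y|\le|G|+|u|$:

$$
U\le\Big(C'T^me^{-T/2}+C\tau+\frac CK+\frac C{\tau^{m+2}K^2}\Big)U+C\Big(h^s+\sigma_h+\sqrt{\alpha\sigma_h}+\frac{K\alpha}L\Big).
$$

Choose first $T$ large, then $\tau$ small, then $K$ large, so that the coefficient of $U$ on the right is at most $1/2$. With (21), we obtain

$$
\alpha\le C\big(h^s+\sigma_h+\sqrt{\alpha\sigma_h}+\alpha/L\big).
$$

For large $n$ this gives $A\le\alpha\le C(h^s+\sigma_h)$, which proves (8). ∎

## B Technical Details for Theorem 2

Put $\ell=n^{-1/m}$. For $m\ge4$ and $\lambda\ell^2\le1$, we have $\sigma_h=\sqrt L\,(\lambda\ell^2)^{m/4}\le\sqrt L\,\lambda\ell^2$.

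**Step 1: the distribution.** Let $\varphi$ be a smooth function on $[0,\infty)$ that equals one near 0 and has support in $[0,1)$. For each $j\ge1$, choose a set $\mathcal C_j\subset M$ of $\lfloor c\,2^{jm}/j^2\rfloor$ centers, so that the balls $B(x_0,2^{2-j})$, over all $j$ and all $x_0\in\mathcal C_j$, are disjoint. For small $c$ this can be done greedily, in order of increasing $j$, because the doubled balls have total volume at most $Cc\sum_jj^{-2}$. Define $\eta$ through its logit,

$$
\theta(x)=c_0\sum_j\sum_{x_0\in\mathcal C_j}2^{-js}\varphi(2^j|x-x_0|).
$$

The summands have disjoint supports and uniformly bounded Hölder constants. For small $c_0$, Assumption B holds and $|\theta|\le1/5$, so $0.45\le\eta\le0.55$.

**Step 2: the range $\lambda\le L^{24/s}$.** We show that $\eta$ is too far from optimal for $J_\lambda$. For $t\in[0,1]$, let $\eta^t$ have logit $(1-t)\theta$, and write

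$$
\Psi(t)=P_n\Big[\max_{z\in M}\big\{l_Y(\eta^t(z))-\lambda|z-X|^2\big\}\Big]=P_n[l_Y(\eta^t(X))]+\Lambda(t).
$$

Suppose that $\|\hat p-\eta\|_1\le n^{-\rho}$. Then all but a fraction $n^{-\rho/2}$ of the points of $S$ have error at most $n^{-\rho/2}$. By the cell frequencies, these points form a $Cn^{-\rho/(2m)}$-net of $M$. Hence

$$
\Psi(0)-n^{-c}\le J_\lambda(\hat p)\le J_\lambda(\eta^t)\le\Psi(t).\tag{23}
$$

The loss $l_y(\eta^t)$ is a nondecreasing function of $l_y(\eta)$, with slope at most $(1-t)e^{t/5}\le1-t/2$. So $\Lambda(t)\le(1-t/2)\Lambda(0)$.

There is a fixed open set on which $\theta$ is smooth with gradient bounded away from zero, and it contains a positive fraction of the labeled points. Moving these points by $c/(1+\lambda)$ shows that $c/(1+\lambda)\le\Lambda(0)\le1$.

Finally, $|P_n[(Y-\eta)\theta]|\le n^{-1/3}$ w.h.p. Taylor expansion then gives $P_n[l_Y(\eta^t)]\le P_n[l_Y(\eta)]+n^{-1/3}+t^2$. Taking $t=\Lambda(0)/4$, we get

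$$
\Psi(t)\le\Psi(0)-\Lambda(0)^2/16+n^{-1/3},
$$

which contradicts (23).

**Step 3: the range $\lambda\ge L^{24/s}$ with $L^{40}\lambda\ell^2\le h^s$.** Here the smoothing bias dominates. Condition (4) holds, $h^s\ge n^{-\rho}$, and $\sigma_h+L^{10}a=o(h^s)$. By Theorem 1, $\hat p\in\mathcal F_\alpha$ for a level $\alpha\le Ch^s$.

Take $r=2^{-j}\in(h/2,h]$ and $x_0\in\mathcal C_j$. Apply (18) with $r_0=r$ and $\psi(\bar x)=r^{-m}\varphi(|\bar x|/r)$. Its right side is $o(h^s)$. On the other hand,

$$
-\frac1{2\lambda}\int\theta\,\Delta\psi\,d\bar x=\frac{c_0r^s}{2\lambda r^2}\Big(\int_{\mathbb R^m}\varphi'(|x|)^2dx+o(1)\Big)\ge ch^s .
$$

Thus $|\int u\,(\psi-\Delta\psi/(2\lambda))|\ge ch^s$, and so $\int_{B_r}|u|\ge ch^sr^m$.

We transfer this to $\hat p$. Let $z\in S$ lie in the cell of $x$, and put $e_y=l_y(\hat p(z))-l_y(\eta(x))$. The two numbers $u_y(x)+a-e_y$ are nonnegative. Their average with weights $\eta(x)$ and $1-\eta(x)$ is at most $G(x)+a$. Therefore

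$$
|u(x)|\le C\big(|\hat p(z)-\eta(z)|+|G(x)|+a+w^s\big).
$$

By (16), the last three terms have integral $o(h^sr^m)$ over $B_r$. Sum over $x_0\in\mathcal C_j$ and use the cell frequencies of $S$. Since $j\le CL$,

$$
\|\hat p-\eta\|_1\ge ch^s|\mathcal C_j|r^m\ge cn^{-\rho}L^{-2}.
$$

**Step 4: the range $L^{24/s}\le\lambda\le\ell^{-2}$ with $h^s<L^{40}\lambda\ell^2$.** Here the small-scale oscillation dominates. We have $\lambda\ell^2\ge n^{-\rho}L^{-40}$, and hence $(\ell L^{20})^s=o(\lambda\ell^2)$.

Every destination is within $C\ell L^{20}$ of its source. Under (4), this follows from (8), (10) and (11), with a level $\alpha\le CL^{40}\lambda\ell^2$. For larger $\lambda$ it follows from (9).

Fix $cn$ disjoint balls of radius $3\ell$ in $M$. Call such a ball, with center $x_0$, *good* if:

- it contains exactly one labeled point, which has label 1 and lies within $\ell/100$ of $x_0$;
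- every point of $B(x_0,2\ell)$ is within $\ell/100$ of $S$.

Each ball is good with probability at least $c$. Changing one of the $N\le\gamma n$ observations changes the number of good balls by at most two. By McDiarmid's inequality, at least $cn$ balls are good w.h.p.

Consider a good ball, its labeled point $X_i$, and a point $z_1\in S$ within $\ell/100$ of $X_i$. If $g_1(X_i)\le0$, then $l_1(\hat p(z_1))\le10^{-4}$, so the error at $z_1$ exceeds $1/4$. Otherwise $X_i$ has a destination $z$, and there are two cases.

- If $|z-x_0|\ge\ell$, then optimality of $z$ gives $l_1(\hat p(z))-l_1(\hat p(z_1))\ge\lambda\ell^2/2$.
- If $|z-x_0|<\ell$, then by (3), $z$ is also a destination of some label-0 point $X_j$, and $|z-X_j|\ge2\ell$. Move a distance $\ell$ from $z$ along a minimizing geodesic to $X_j$, and take $z_2\in S$ within $\ell/100$ of the point reached. Then $|z_2-X_j|\le|z-X_j|-\ell/2$. Optimality of $z$ for $X_j$ gives $l_0(\hat p(z))-l_0(\hat p(z_2))\ge\lambda\ell^2$.

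In both cases $\eta$ differs by $o(\lambda\ell^2)$ between the two points compared. So one of them has error at least $\lambda\ell^2/20$.

Each point found in this way lies within $C\ell L^{20}$ of its ball, so it is found for at most $CL^{20m}$ balls. Since $|S|\le\gamma n$,

$$
\|\hat p-\eta\|_1\ge c\lambda\ell^2L^{-20m}\ge n^{-\rho}L^{-C}.
$$

Steps 2–4 together prove the first assertion.

**Step 5: the range $\lambda>\ell^{-2}$.** Each good ball contains a point $z\in S$ at distance between $1.4\ell$ and $1.6\ell$ from its center. No labeled point is within $\ell$ of $z$. For any $p(z)\in[0.4,0.6]$ both losses are below one, so $l_{Y_i}(p(z))-\lambda|z-X_i|^2<0$ for all $i$. Resetting the values at these $cn$ points therefore does not increase $J_\lambda$. ∎

## C Technical Details for Theorem 3

At a minimizer, (3) holds with $\pi_i(z)$ equal to the share of $z$ in the $i$-th sum defining $J_{\lambda,\epsilon}$. Let $\hat\theta$ be the logit of $\hat p$, and let $z_0$ maximize $\hat\theta-\theta$ over $S$. By symmetry between the labels, it suffices to show that $\hat\theta(z_0)-\theta(z_0)\le C\beta_n$. We may assume that this difference is positive, so that $l_0(\hat p(z_0))\ge b$.

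The losses are monotone and 1-Lipschitz in the logit. By the choice of $z_0$, for all $z\in S$,

$$
l_1(\hat p(z))\ge l_1(\hat p(z_0))-C|z-z_0|^s,\qquad l_0(\hat p(z))\le l_0(\hat p(z_0))+C|z-z_0|^s .
$$

Moreover,

$$
|z-z_0|^s/\epsilon\le\beta_n\big(2+|z-X_i|^2/r^2+|z_0-X_i|^2/r^2\big).
$$

Put $W_\pm(z,x)=\exp\{-(1\pm C\beta_n)|z-x|^2/r^2\}$. The preceding bounds give

$$
\pi_i(z_0)\le\frac{e^{C\beta_n}W_-(z_0,X_i)}{\sum_{z\in S}W_+(z,X_i)}\qquad\text{if }Y_i=1,
$$

$$
\pi_i(z_0)\ge\frac{e^{-C\beta_n}W_+(z_0,X_i)}{\sum_{z\in S}W_-(z,X_i)+e^{-b/\epsilon}\sum_{j\le n}W_-(X_j,X_i)}\qquad\text{if }Y_i=0 .
$$

Let $v_m=\int_{\mathbb R^m}e^{-|x|^2}dx$. The kernels are bounded by one and have variance $O(r^m)$. Bernstein's inequality on a net of mesh $n^{-3}$, together with Hölder continuity, gives w.h.p. and uniformly in $x\in M$,

$$
\sum_{z\in S}W_\pm(z,x)=|S|\,v_mr^mf(x)(1+O(\beta_n)),
$$

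$$
\sum_{i:\,Y_i=y}\frac{W_\pm(x,X_i)}{f(X_i)}=n\,v_mr^m\frac{f_y(x)}{f(x)}(1+O(\beta_n)).
$$

In particular, the labeled sum in the denominator of the lower bound has relative size $O(e^{-b/\epsilon}n/N)=O(\beta_n)$. Therefore (3) gives

$$
e^{\hat\theta(z_0)}=\frac{\sum_{i:\,Y_i=1}\pi_i(z_0)}{\sum_{i:\,Y_i=0}\pi_i(z_0)}\le(1+C\beta_n)\frac{f_1(z_0)}{f_0(z_0)}=(1+C\beta_n)\,e^{\theta(z_0)},
$$

as required. ∎
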